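\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\IL}{\mathrm{ILdim}}
\newcommand{\BIL}{\mathrm{BILdim}}
\newcommand{\AIL}{\mathrm{AILdim}}
\newcommand{\Rf}{\mathrm{R}_{\mathrm{full}}}
\newcommand{\Rb}{\mathrm{R}_{\mathrm{bandit}}}
\newcommand{\rhof}{\rho_{\mathrm{full}}}
\newcommand{\rhob}{\rho_{\mathrm{bandit}}}
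\newcommand{\Reg}{\mathrm{Reg}}

\title{Online Learning with Improving Agents: Randomized Learners,\\ the Price of Determinism and Agnostic Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ashkezari and Ben-David showed that the Improvement Littlestone dimension is the optimal mistake bound of deterministic learners facing improving agents. We extend their theorem to randomized learners and find how much randomization can save against a fixed unknown target, including the leading constant. On graphs of degree $\Delta$, the largest saving is a factor of $(1+o(1))\Delta\ln\Delta$ for binary classes, $(2+o(1))\Delta\ln(k\Delta)$ for $k\ge3$ labels, and $(1+o(1))(k-1)\Delta\ln\Delta$ with bandit feedback. We also characterize agnostic learnability on graphs of bounded degree.
\end{abstract}

\section{Introduction}

People who are evaluated by a classifier adapt to it. In \emph{strategic classification} \cite{HMPW16} they change only how they appear. In \emph{learning with improvements} \cite{ABN25,SS25} the change is real, and a prediction is judged against the true label of the point where the agent ends up. The possible changes are described by an improvement graph.

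Ashkezari and Ben-David \cite{AB26} solved the realizable online version of this problem for deterministic learners. The optimal mistake bound equals a tree dimension, $\IL$ with full feedback and $\BIL$ with bandit feedback. Their first two open questions ask whether randomized learners can do better, and what can be said in the agnostic setting.

Without improvements and with full feedback, randomization saves at most a factor of two, because a deterministic learner can simulate a randomized one and output its most likely prediction. This simulation is unavailable here. The learner's classifier decides where the agent goes, and hence which label is revealed. We call the largest possible ratio between the deterministic and randomized mistake bounds the \emph{price of determinism}. For $k$ labels and graphs of degree $\Delta$, we prove the following.

\begin{enumerate}
\item For binary classes the price is $(1+o(1))\Delta\ln\Delta$. Thus every randomized learner for every class $\cH$ can be forced to make $(1-o(1))\IL(\cH)/(\Delta\ln\Delta)$ mistakes in expectation, and some classes attain this bound. In particular, $\IL$ characterizes randomized learnability on all graphs of bounded degree. It fails to do so on some locally finite graphs (Section~\ref{sec:binary}).
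\item For $k\ge3$ labels and full feedback, with or without improvement costs, the price is $(2+o(1))\Delta\ln(k\Delta)$. It grows with $k$ already at degree two (Section~\ref{sec:multi}).
\item With bandit feedback the price is $(1+o(1))(k-1)\Delta\ln\Delta$, with no factor of $\log k$. At degree one, our argument gives a price of $O(k)$ for ordinary bandit multiclass learning. For adaptive adversaries this closes the gap between $\Omega(k)$ and $O(k\log k)$ in \cite{FHMM24} (Section~\ref{sec:bandit}).
\item On graphs of bounded degree we characterize the classes that admit sublinear regret, for two benchmarks. For competing with the best deployed hypothesis a new dimension is needed, and even $\IL(\cH)=0$ does not suffice (Section~\ref{sec:agnostic}).
\end{enumerate}

All $o(1)$ terms tend to zero as $\Delta\to\infty$, uniformly in $k$.

\medskip
\noindent\textbf{Related Work}

Learning with improvements was introduced by Attias et al.\ \cite{ABN25}. Sharma and Sun \cite{SS25} gave online learners for finite binary classes, in both the realizable and agnostic settings. Our model and the dimensions $\IL$ and $\BIL$ are those of \cite{AB26}, which builds on \cite{Lit88,DSBS15,AYZ24}. Randomized learners for strategic classification are studied in \cite{ABY23,HMS26}. There the true label does not change when the agent moves, so the problem is a different one.

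The closest earlier result on randomization is due to Filmus, Hanneke, Mehalel and Moran \cite[Theorem 1.3]{FHMM24}. For bandit multiclass learning without improvements, they show that randomization saves at most a factor of $O(k\log k)$, even against oblivious adversaries, and sometimes saves $\Omega(k)$, even against adaptive ones. Lemma~\ref{lem:lift} borrows their idea of hiding a default label in the target. Models with several correct answers are known to separate deterministic from randomized learnability \cite{RST24}, and realizable from agnostic learnability \cite{PMB26}. Observations~\ref{obs:unbounded} and~\ref{obs:agnostic} are in the same spirit.

Our lower bounds sum over all possible feedback sequences and discount each mistake. This is related to the feedback guessing that \cite{AL99,BPS09} use to design learners. The agnostic upper bound follows the experts reduction of \cite{BPS09,DH13}. Lemma~\ref{lem:cover} is a standard random covering argument, and such covers are studied in \cite{AIMV26}.

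\section{Notation and Setup}

Let $\X$ be a discrete instance space, let $\Y=\{z_1,\dots,z_k\}$ with $k\ge2$ and $\val(z_1)<\dots<\val(z_k)$, and let $\cH\subseteq\Y^\X$ be nonempty. For binary classes $z_1=0$ and $z_2=1$. Each $x$ has an improvement set $\Delta(x)\ni x$. Moving to $v\in\Delta(x)$ costs $\cost(x,v)\ge0$, with $\cost(x,x)=0$. The graph is \emph{unweighted} if all costs are zero, and has \emph{degree} $\Delta$ if $|\Delta(x)|\le\Delta$ for all $x$. Under a classifier $h$, agent $x$ moves to a maximizer of $\val(h(v))-\val(h(x))-\cost(x,v)$ if the maximum is positive, and otherwise stays. We write $\Delta_h(x)$ for the set of points where it may end up. The adversary breaks ties.

In round $t$ the learner sees an agent $x_t$ and implements a classifier. The agent ends up at some $v_t$ and receives the label $\hat y_t$. The learner errs if $\hat y_t$ differs from the true label $y_t$. With \emph{full feedback} it observes $y_t$. With \emph{bandit feedback} it observes only whether it erred.

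The pair $(v_t,\hat y_t)$ always belongs to the set of \emph{actions} $A(x_t)$, where
\[
A(x)=\{(x,y):y\in\Y\}\cup\{(v,y):v\in\Delta(x)\setminus\{x\},\ \val(y)-\val(z_1)>\cost(x,v)\}.
\]
The learner can force any action $(v,y)$ by labeling $v$ with $y$ and everything else with $z_1$. Conversely, if the adversary breaks ties in a fixed order, the classifier determines the action. We may therefore let the learner choose actions directly. Note that $|A(x)|\le(k-1)\Delta+1$.

\begin{definition}[Trees and dimensions \cite{AB26}]
Consider trees whose internal nodes are labeled by $\X$.
\begin{itemize}
\item In an \emph{ILT}, a node $x$ has, for each $v\in\Delta(x)$, either one edge $(v,y)\notin A(x)$ or two distinct edges $(v,y),(v,y')\in A(x)$. It is shattered by $\cH$ if every branch has some $h\in\cH$ with $h(v)=y$ for all its edges $(v,y)$.
\item In a \emph{BILT}, a node $x$ has one edge for each action in $A(x)$. It is shattered by $\cH$ if every branch has some $h\in\cH$ with $h(v)\ne y$ for all its edges $(v,y)$.
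\end{itemize}
A tree has depth $d$ if all its branches have length $d$. The suprema of the depths of shattered ILTs and BILTs are $\IL(\cH)$ and $\BIL(\cH)$.\footnote{For weighted graphs, \cite{AB26} write $\mathrm{WILdim}$ in place of $\IL$. We follow the best response rule in treating a gain equal to the cost as too small to cause a move.}
\end{definition}

By \cite{AB26}, the optimal deterministic mistake bound is $\IL(\cH)$ with full feedback, and $\BIL(\cH)$ with bandit feedback on unweighted graphs.

A \emph{randomized learner} maps the history of agents, actions and feedback, together with the current agent $x$, to a distribution on $A(x)$. This covers learners with private random memory, by taking the conditional law of the next action given the history. On histories that cannot occur, we define the distribution arbitrarily.

In the realizable setting the adversary knows the learner's algorithm and fixes a target $h^*\in\cH$ before the game, so that $y_t=h^*(v_t)$. It may choose each agent as a function of the history. Let $\Rf(\cH)$ and $\Rb(\cH)$ be the optimal worst-case expected numbers of mistakes over games of any finite length.

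Fixing the target is what makes randomization useful. If $y_t$ may be chosen after the action is drawn, the adversaries of \cite{AB26} work unchanged against randomized learners.

\begin{definition}[Price of determinism]
$\rhof(k,\Delta)$ is the least $\rho$ such that $\IL(\cH)\le\rho\,\Rf(\cH)$ for all classes with $k$ labels and all graphs of degree $\Delta$. We define $\rhob(k,\Delta)$ in the same way from $\BIL$ and $\Rb$.
\end{definition}

Our upper bounds on the price allow arbitrary costs, and all our examples are unweighted.

\section{Binary Classes}\label{sec:binary}

We first note that the degree must enter any lower bound for randomized learners.

\begin{observation}\label{obs:unbounded}
Fix $\varepsilon\in(0,1)$. Take disjoint cliques $C_1,C_2,\dots$ with $|C_i|=\lceil2^i/\varepsilon\rceil$, and let $\cH$ contain all binary functions with at most one $0$ in each clique. An ILT whose $i$th level is labeled by a point of $C_i$ is shattered, so $\IL(\cH)=\infty$. Consider the learner that sends the first agent from each clique to a uniformly random point of that clique and predicts $1$. After that round it knows a positive point of the clique. Hence $\Rf(\cH)\le\sum_i1/|C_i|\le\varepsilon$.
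\end{observation}

For bounded degree, the natural adversary picks a random branch of a shattered tree in advance. In each round its edge should contradict the learner's action with probability about $1/\Delta$. The difficulty is that the learner observes labels at points off the branch, and these may reveal its future edges. However, the feedback is determined by the rounds in which mistakes occur and the labels seen in those rounds. This limits what a learner with few mistakes can find out.

We state the lemmas of this section for every $k$, since later sections use them too.

\begin{lemma}\label{lem:branch}
Consider a tree of depth $d$ whose internal nodes are labeled by $\X$ and have at most $K$ outgoing edges. At each node, with label $x$, let $e$ be a map from $A(x)$ to the outgoing edges. For each branch $\sigma=(\sigma_1,\dots,\sigma_d)$, with nodes $x_1,\dots,x_d$, let $f_{\sigma,t}:\Delta(x_t)\to\Y$ be labelings such that
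\[
e(v,y)=\sigma_t\quad\Longrightarrow\quad f_{\sigma,t}(v)\ne y .
\]
Then for every randomized full feedback learner and every $\beta\in(0,1/2)$ there is a branch $\sigma$ such that, on the agents $x_t$ with labels $y_t=f_{\sigma,t}(v_t)$, the expected number of mistakes is at least
\[
\frac{(1-2\beta)\,d}{K\ln\big((k-1)K/\beta^2\big)}.
\]
\end{lemma}

\begin{proof}
A \emph{transcript} is a sequence $\omega=(\sigma_t,a_t,y_t)_{t\le d}$, where $\sigma$ is a branch, $a_t=(v_t,\hat y_t)\in A(x_t)$, and $y_t\in\Y$ is arbitrary. Let $n_t\le K$ be the number of edges at the $t$th node. Let $p_t$ be the learner's distribution on agent $x_t$ after the history $(x_s,a_s,y_s)_{s<t}$. Both depend only on the first $t-1$ entries of $\omega$. Define
\[
\mu(\omega)=\prod_{t\le d}\frac{p_t(a_t)}{n_t},\qquad
M=|\{t:y_t\ne\hat y_t\}|,\qquad Z=|\{t:e(a_t)=\sigma_t\}|,
\]
and put $\alpha=\beta/((k-1)K)$.

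The weight $\mu\,\alpha^M\beta^Z$ is a product with one factor for each $t$. If we fix the first $t-1$ entries and sum the $t$th factor over $(\sigma_t,a_t,y_t)$, we get
\[
\big(1+(k-1)\alpha\big)\Big(1-\frac{1-\beta}{n_t}\Big)\le e^{-(1-2\beta)/K}.
\]
Summing out the entries from last to first gives $\sum_\omega\mu\,\alpha^M\beta^Z\le e^{-(1-2\beta)d/K}$.

Call $\omega$ \emph{truthful} if $y_t=f_{\sigma,t}(v_t)$ for all $t$. On truthful transcripts, $\mu$ is exactly the law of the game when $\sigma$ is drawn in advance by a uniform random walk down the tree. On these transcripts we also have $Z\le M$. Dropping all other transcripts and applying Jensen's inequality,
\[
(\alpha\beta)^{\E M}\le\E(\alpha\beta)^M\le e^{-(1-2\beta)d/K}.
\]
This gives the bound on average over $\sigma$, and hence for some $\sigma$.
\end{proof}

In an ILT, every action $(v,y)$ at a node is contradicted by an edge $(v,y')$ with $y'\ne y$. Take this edge as $e(v,y)$, and let every $f_{\sigma,t}$ be given by one hypothesis that realizes $\sigma$. For every $\beta\in(0,1/2)$ we obtain
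\begin{equation}\label{eq:full}
\IL(\cH)\le\frac{K\ln\big((k-1)K/\beta^2\big)}{1-2\beta}\,\Rf(\cH),
\qquad K=\begin{cases}\Delta+1&\text{if }k=2,\\2\Delta&\text{if }k\ge3.\end{cases}
\end{equation}
The value of $K$ for $k=2$ comes from the fact that each $v\ne x$ then has a single edge.

We next show that the logarithm in \eqref{eq:full} is needed. Our class has a short dictionary of plans, each of which names one action in every clique. Whatever branch the adversary chooses, some plan avoids it. The target displays the index of that plan in every clique, in a form that a randomized learner can read with few mistakes. Against a deterministic learner, the adversary can corrupt exactly the point that is read.

\begin{lemma}\label{lem:cover}
Let $|\Sigma|=Q\ge2$, $L\ge1$ and $N\ge e^{L/(Q-1)}L\ln Q$. There is a list of $N$ words in $\Sigma^L$ such that every $u\in\Sigma^L$ differs in all coordinates from some word of the list.
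\end{lemma}

\begin{proof}
A uniformly random word differs from a given $u$ in all coordinates with probability $p=(1-1/Q)^L\ge e^{-L/(Q-1)}$. So $N$ independent words fail for some $u$ with probability at most $Q^L(1-p)^N<Q^Le^{-pN}\le1$.
\end{proof}

\begin{lemma}\label{lem:class}
Let $k\ge2$ and let $\Delta$ exceed a sufficiently large absolute constant. Put $Q=\Delta$ if $k=2$ and $Q=2\Delta$ if $k\ge3$. There are an integer $L$ and a real number $r$ with
\[
L/r=(1-o(1))\,Q\ln(k\Delta)
\]
such that, for every $n\ge1$, some finite class on $nL$ disjoint cliques of size $\Delta$ has $\IL\ge nL$ and $\Rf\le nr$.
\end{lemma}

\begin{proof}
Set
\[
m=\lceil\ln\Delta\rceil,\quad g=\lfloor\Delta/m^3\rfloor,\quad \ell=\ln(g(k-1)),\quad
L=\lfloor(Q-1)(m-3)\ell\rfloor,\quad r=\frac{m+1}{1-2/m}.
\]
Since $\ell=(1-o(1))\ln(k\Delta)$, the ratio $L/r$ is as claimed. We first treat $n=1$.

\emph{The class.} Fix pairwise disjoint sets $S_{b,i}\subseteq[\Delta]$ of size $m^2$, for $b\in[m]$ and $i\in[g]$. Let $S_b=\bigcup_iS_{b,i}$. A \emph{message} is a sequence $I=((i_b,\lambda_b))_{b\le m}$ with $i_b\in[g]$ and $\lambda_b\in\Y\setminus\{z_k\}$. Its \emph{template} $\phi_I:[\Delta]\to\Y$ equals $\lambda_b$ on $S_{b,i_b}$ for each $b$, and equals $z_k$ elsewhere.

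Let $\Sigma=[\Delta]\times\{z_2\}$ if $k=2$, and $\Sigma=[\Delta]\times\{z_2,z_3\}$ if $k\ge3$, so that $|\Sigma|=Q$. There are $N=e^{m\ell}$ messages. For large $\Delta$ we have $g^2\ge2\Delta m\ln(2\Delta)$, and so
\[
Ne^{-L/(Q-1)}\ge e^{3\ell}\ge g^2\ell\ge Qm\ell\ln Q\ge L\ln Q .
\]
Lemma~\ref{lem:cover} therefore gives a list of words $w^I\in\Sigma^L$, indexed by the messages.

Let $\X=[L]\times[\Delta]$, with cliques $\{c\}\times[\Delta]$. A function $h$ belongs to $\cH$ if there is a message $I$ such that, for every $c\in[L]$,
\begin{itemize}
\item[(i)] $h(c,j)=y$, where $(j,y)=w^I_c$; and
\item[(ii)] $h(c,\cdot)$ differs from $\phi_I$ in at most two points.
\end{itemize}

\emph{The dimension.} Label all nodes at level $c$ by $(c,1)$. If $k=2$, the edges are $((c,1),z_2)$ and $((c,j),z_1)$ for $j\in[\Delta]$. If $k\ge3$, they are $((c,j),z_2)$ and $((c,j),z_3)$ for $j\in[\Delta]$. This is an ILT of depth $L$.

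Say that an edge $((c,j),y)$ conflicts with a letter $(j',y')\in\Sigma$ if $j=j'$ and $y\ne y'$. Each edge conflicts with at most one letter. Given a branch, let $u_c$ be the letter that conflicts with its $c$th edge, or any letter if there is none. Choose $I$ with $w^I_c\ne u_c$ for all $c$. In each clique, start from $\phi_I$ and overwrite at most two points so as to agree with both the edge and $w^I_c$. The resulting function lies in $\cH$ and realizes the branch. Hence $\IL(\cH)\ge L$.

\emph{The learner.} Run Algorithm~\ref{alg:decode}, and fix a message $I$ for which $h^*$ satisfies (i) and (ii). Consider a round of stage $b$, and condition on the entire past and the current agent. By (ii), at least $m^2-2$ choices of $j$ end the stage with the correct pair $(i_b,\lambda_b)$, and at most two end it with an incorrect pair. So the probability of ending the stage incorrectly in this round is at most $2/m^2$ times the probability of ending it in this round.

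A stage ends at most once. Summing over rounds and over the $m$ stages, an attempt records an incorrect pair with probability at most $2/m$, conditionally on everything before the attempt. If all pairs are correct, then by (i) the learner never errs after stage $m$. The expected number of attempts is thus at most $1/(1-2/m)$. Each attempt has at most $m+1$ mistakes, so $\Rf(\cH)\le r$.

For general $n$, take $n$ disjoint copies of the graph and allow any member of $\cH$ on each copy. Stack the trees, and run one learner on each copy.
\end{proof}

\begin{algorithm}[tb]
\caption{Decode and Follow (in each round, $c$ is the clique of the current agent)}
\label{alg:decode}
\begin{algorithmic}
\LOOP
\STATE Begin a new attempt
\FOR{stage $b=1,\dots,m$}
\STATE In each round, draw $j\in S_b$ uniformly and play $((c,j),z_k)$, until a mistake occurs
\STATE Record $\hat I_b=(i,y)$, where the last $j$ lies in $S_{b,i}$ and $y$ is the label just observed
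\ENDFOR
\STATE In each round, play $((c,j),y)$ with $(j,y)=w^{\hat I}_c$, until a mistake occurs
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:binary}
For every binary class $\cH$ and every graph of degree $\Delta$,
\[
\frac{\IL(\cH)}{2(\Delta+1)\ln(16(\Delta+1))}\le\Rf(\cH)\le\IL(\cH).
\]
Moreover, $\rhof(2,\Delta)=(1+o(1))\,\Delta\ln\Delta$.
\end{theorem}

\begin{proof}
The left inequality is \eqref{eq:full} with $\beta=1/4$, and the right one is from \cite{AB26}. Taking $\beta=1/\ln\Delta$ in \eqref{eq:full} gives the upper bound on $\rhof$. Lemma~\ref{lem:class} gives the matching lower bound.
\end{proof}

The adversary in Lemma~\ref{lem:branch} fixes all agents in advance, while Algorithm~\ref{alg:decode} tolerates adaptively chosen agents. So this theorem and the next also hold for oblivious adversaries. Lemma~\ref{lem:branch} further shows that, for bounded degree, $\IL(\cH)=\infty$ forces $\Omega(T)$ expected mistakes in $T$ rounds.

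\section{Full Feedback Multiclass}\label{sec:multi}

With more labels, a single mistake can reveal more about the adversary's branch. Without improvements this does not raise the price above two. One extra neighbor is enough to change that.

\begin{observation}\label{obs:two}
Let $k\ge3^L+2$, and take $L$ disjoint cliques $\{u_i,u_i'\}$. Consider the ILT whose $i$th level has label $u_i$ and edges $(u_i,z_1)$, $(u_i,z_2)$ and $(u_i',z_1)$. Give each branch $\sigma$ its own label $\lambda_\sigma\notin\{z_1,z_2\}$. In clique $i$, let $h_\sigma$ agree with the edge $\sigma_i$ and give the other point the label $\lambda_\sigma$. The class of all $h_\sigma$ has $\IL\ge L$. A learner that predicts $z_2$ at a uniformly random point of the current clique sees $\lambda_\sigma$ with probability $1/2$ in each round, and then knows the target. Hence $\Rf\le2$.
\end{observation}

\begin{theorem}\label{thm:multi}
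For every class $\cH$ with $k\ge3$ labels and every weighted or unweighted graph of degree $\Delta$,
\[
\frac{\IL(\cH)}{4\Delta\ln(32k\Delta)}\le\Rf(\cH)\le\IL(\cH).
\]
Moreover, $\rhof(k,\Delta)=(2+o(1))\,\Delta\ln(k\Delta)$, and $\rhof(k,\Delta)=\Theta(\Delta\log(k\Delta))$ for all $\Delta\ge2$.
\end{theorem}

\begin{proof}
The displayed inequalities follow from \eqref{eq:full} with $\beta=1/4$ and from \cite{AB26}. The asymptotic formula follows from \eqref{eq:full} with $\beta=1/\ln\Delta$ and from Lemma~\ref{lem:class}, where now $K=Q=2\Delta$.

For the last claim, it remains to prove a lower bound of $\Omega(\log k)$ when $\Delta\ge2$ is below an absolute constant. The price is at least $1$ and is nondecreasing in $\Delta$. Observation~\ref{obs:two} gives $\rhof(k,2)\ge\frac12\lfloor\log_3(k-2)\rfloor$.
\end{proof}

\section{Bandit Feedback}\label{sec:bandit}

From now on let $K=(k-1)\Delta+1$. Applying Lemma~\ref{lem:branch} to a BILT bounds the price by $O(k\Delta\log(k\Delta))$. To remove $k$ from the logarithm, we use the fact that at most $\Delta$ actions are correct in any round. A learner that spreads its probability over many more actions errs often anyway. Against a learner that concentrates its probability, the adversary can withhold the agent whenever the current edge is an unlikely action. This leaves far fewer rounds in which information can leak.

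\begin{lemma}\label{lem:bandit}
For every class $\cH$, every graph of degree $\Delta\ge1$ and every $\beta\in(0,1/4)$,
\[
\BIL(\cH)\le\left(\frac{K\big(\ln(\Delta/\beta^3)+\beta\big)}{1-4\beta}+\frac1\beta\right)\Rb(\cH).
\]
\end{lemma}

\begin{proof}
Fix a learner and a shattered BILT of depth $d$. The adversary draws a branch $\sigma$ by a uniform random walk and fixes a target $h_\sigma$ for which all of the actions $\sigma_1,\dots,\sigma_d$ are wrong. It then goes through the levels $t=1,\dots,d$.

Let $x_t$ be the node at level $t$, let $n_t=|A(x_t)|\le K$, and let $p_t$ be the distribution that the learner would use if $x_t$ were presented next. An action $a$ is \emph{heavy} if $p_t(a)\ge\beta/\Delta$. The level is \emph{diffuse} if the actions that are not heavy have total probability more than $2\beta$. The adversary presents $x_t$ if the level is diffuse or $\sigma_t$ is heavy. Otherwise it skips the level, and no round takes place.

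Let $M$ be the number of mistakes and $N$ the number of diffuse levels. Let $Z$ be the number of presented, nondiffuse levels at which the learner plays $\sigma_t$. Then $Z\le M$. At most $\Delta$ actions are correct for $h_\sigma$, one for each point of $\Delta(x_t)$. So at a diffuse level, conditionally on $\sigma$ and the history, the learner errs with probability at least $2\beta-\Delta\cdot\beta/\Delta=\beta$. Therefore
\begin{equation}\label{eq:diffuse}
\E N\le\E M/\beta .
\end{equation}

Now consider transcripts with arbitrary feedback. A transcript lists, for each level, the edge $\sigma_t$ and, if the rule above presents the level, an action $a_t$ and a bit reporting whether it was a mistake. We define $M,N,Z$ on transcripts as before, with $M$ counting reported mistakes. The quantities $x_t$, $n_t$ and $p_t$ depend only on the earlier levels. Put
\[
\mu=\prod_{t\le d}\frac1{n_t}\prod_{t\text{ presented}}p_t(a_t),\qquad
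\kappa=1-4\beta,\qquad\alpha=\frac{\beta^2}{\Delta},\qquad\eta=e^{-\alpha-\kappa/K}.
\]

Fix the levels before $t$, and sum the $t$th factor of $\mu\,\alpha^M\beta^Z\eta^N$ over all possible entries at level $t$. If the level is diffuse, the sum is $(1+\alpha)\eta\le e^{-\kappa/K}$. Otherwise, the set $W$ of heavy actions has $|W|\le\Delta/\beta$ and $p_t(W)\ge1-2\beta$, and the sum is
\begin{align*}
1-\frac{|W|}{n_t}+\frac{1+\alpha}{n_t}\sum_{a\in W}\big(1-(1-\beta)p_t(a)\big)
&\le1+\frac{\alpha|W|-(1-\beta)p_t(W)}{n_t}\\
&\le1+\frac{\beta-(1-3\beta)}{n_t}\le e^{-\kappa/K}.
\end{align*}
So the total weight of all transcripts is at most $e^{-\kappa d/K}$.

On the transcripts whose bits agree with $h_\sigma$, $\mu$ is the law of the actual game. Thus $\E[\alpha^M\beta^Z\eta^N]\le e^{-\kappa d/K}$. By Jensen's inequality, $Z\le M$ and \eqref{eq:diffuse},
\[
\frac{\kappa d}{K}\le\E M\,\ln\frac1{\alpha\beta}+\Big(\alpha+\frac\kappa K\Big)\E N
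\le\Big(\ln\frac{\Delta}{\beta^3}+\beta+\frac{\kappa}{K\beta}\Big)\E M .
\]
Some fixed $\sigma$ causes at least the average number of mistakes. For that $\sigma$, the adversary has a fixed target and chooses agents from the history alone. Multiplying by $K/\kappa$ proves the lemma.
\end{proof}

For the matching example, we hide the binary class of Lemma~\ref{lem:class} under an unknown positive label. A randomized learner pays once to find this label. A deterministic learner can be made to play a separate binary game for every candidate.

\begin{lemma}\label{lem:lift}
Let $\Delta$ be large, and let $L$ and $r$ be given by Lemma~\ref{lem:class} for two labels and degree $\Delta-1$. For all $k\ge2$ and $n\ge1$ there is a class $\cH$ with $k$ labels, on an unweighted graph of degree $\Delta$, such that
\[
\BIL(\cH)\ge(k-1)nL\qquad\text{and}\qquad\Rb(\cH)\le k\Delta+nr .
\]
\end{lemma}

\begin{proof}
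Let $P=nL$, and let $\cF$ be the binary class on $[P]\times[\Delta-1]$ from Lemma~\ref{lem:class}. The proof of that lemma shows three facts.
\begin{itemize}
\item[(a)] For every $\tau\in[\Delta-1]^P$, some $f\in\cF$ has $f(c,\tau_c)=0$ for all $c$.
\item[(b)] Every $f\in\cF$ has a positive point in every clique.
\item[(c)] Some learner for $\cF$ uses only the clique of each agent, always predicts $1$, and makes at most $nr$ mistakes in expectation.
\end{itemize}
Let $\Y^+=\Y\setminus\{z_1\}$ and $d=(k-1)P$. The new graph has a clique $\{(t,\gamma,j):0\le j\le\Delta-1\}$ for each $t\in[d]$ and each $\gamma:\Y^+\to[P]$. A function $h$ belongs to $\cH$ if there are $y^*\in\Y^+$ and $f\in\cF$ such that, for all $t$, all $\gamma$ and all $j\ge1$,
\[
h(t,\gamma,j)=\begin{cases}y^*&\text{if }f(\gamma(y^*),j)=1,\\z_1&\text{otherwise.}\end{cases}
\]
The points with $j=0$ may have any labels.

We build a BILT of depth $d$ from the root down. Say that an edge $((t,\gamma,j),y)$ \emph{uses} $y$ if $j\ge1$. A node at level $t$ gets the label $(t,\gamma,0)$, where
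\[
\gamma(y)=\min\{P,\ 1+\text{the number of edges on the path to the node that use }y\}.
\]
An edge with $j\ge1$ is an action that moves the agent, so it uses a label in $\Y^+$.

On any branch, some $y^*\in\Y^+$ is used at most $P$ times. Its $c$th use occurs at a node with $\gamma(y^*)=c$. Let $\tau_c$ be the index $j$ of that edge, complete $\tau$ arbitrarily, and choose $f$ by (a). A hypothesis built from $(y^*,f)$ makes every edge that uses $y^*$ wrong. It also makes every edge that uses another label wrong, since its values at $j\ge1$ lie in $\{z_1,y^*\}$. The remaining edges concern distinct points with $j=0$, and we label those points so that these edges are wrong too. Hence the tree is shattered.

The randomized learner first plays uniformly random pairs $(j,y)\in[\Delta-1]\times\Y^+$ in the current clique until it is correct. By (b), this takes at most $(k-1)(\Delta-1)$ rounds in expectation, and it reveals $y^*$. The learner then simulates the learner in (c), giving it the clique $\gamma(y^*)$ and predicting $y^*$ in place of $1$. The bandit feedback reveals exactly the value of $f$ that the simulation needs. So at most $nr$ further mistakes occur in expectation.
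\end{proof}

\begin{theorem}\label{thm:bandit}
Uniformly in $k\ge2$, we have $\rhob(k,\Delta)=(1+o(1))\,(k-1)\Delta\ln\Delta$.
\end{theorem}

\begin{proof}
For the upper bound, take $\beta=1/\ln\Delta$ in Lemma~\ref{lem:bandit}. For the lower bound, let $n\to\infty$ in Lemma~\ref{lem:lift}. This gives $\rhob(k,\Delta)\ge(k-1)L/r$, where $L/r=(1-o(1))\Delta\ln\Delta$ does not depend on $k$.
\end{proof}

\subsection{Price of Determinism without Improvements}

When $\Delta=1$, the model is ordinary multiclass learning with bandit feedback, and $\BIL$ is the Bandit Littlestone dimension of \cite{DSBS15}.

\begin{corollary}
In realizable online learning with $k$ labels and bandit feedback, the optimal deterministic mistake bound of every class is at most $17k$ times its optimal randomized mistake bound against adaptive adversaries. The order $k$ is optimal.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:bandit} with $\Delta=1$ and $\beta=1/8$ gives the factor $2k(\ln512+1/8)+8\le17k$. The adaptive adversary of \cite{FHMM24} may also choose labels during the game, so it is at least as strong as ours. By \cite[Theorem 1.3]{FHMM24}, for every $k$ some class has ratio $\Omega(k)$ against that adversary.
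\end{proof}

\section{Agnostic Setting}\label{sec:agnostic}

Here the adversary fixes in advance the agents $x_1,\dots,x_T$ and arbitrary labelings $f_t:\Delta(x_t)\to\Y$, and $y_t=f_t(v_t)$. A hypothesis $h$ is \emph{charged} in round $t$ if it disagrees with $f_t$ somewhere on a set $U_h(x_t)$. We consider two benchmarks.
\begin{itemize}
\item \emph{Consistency:} $U_h(x)=\Delta(x)$. This counts the rounds whose labels $h$ fails to explain.
\item \emph{Deployment:} $U_h(x)=\Delta_h(x)$. This is the improvement loss of \cite{ABN25,SS25}. It counts the mistakes that $h$ would make if implemented, with ties broken adversarially.
\end{itemize}
The regret is the learner's expected number of mistakes minus the least number of charges of any $h\in\cH$. Let $\Reg_T$ be its minimax value.

Let $B_h(x)=\{(v,h(v)):v\in U_h(x)\}\cap A(x)$. This set is nonempty, and all its actions are correct whenever $h$ is not charged. To compete with $h$, it therefore suffices to find an action in $B_h(x)$. The following dimension measures how long the adversary can prevent this.

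\begin{definition}[Agnostic ILdim]
A BILT is \emph{$U$-shattered} by $V\subseteq\cH$ if every branch, with nodes $x_t$ and edges $\sigma_t$, has some $h\in V$ with $\sigma_t\notin B_h(x_t)$ for all $t$. Let $\AIL_U(V)$ be the supremum of the depths of such trees, with $\AIL_U(\emptyset)=-1$.
\end{definition}

For the consistency benchmark, $\AIL_U$ is $\BIL$, which is $\IL$ for binary classes on unweighted graphs. For the deployment benchmark it can be much larger.

\begin{observation}\label{obs:agnostic}
Take the class of \cite[Observation 2]{AB26}. It has points $u_i,u_i'$ for $i\in\mathbb N$, with $\Delta(u_i)=\{u_i,u_i'\}$ and $\Delta(u_i')=\{u_i'\}$. Its hypotheses are all binary functions that label every $u_i'$ with $1$, so $\IL=0$. Under deployment, $B_h(u_i)$ is $\{(u_i,1)\}$ if $h(u_i)=1$, and $\{(u_i',1)\}$ otherwise. Any action at $u_i$ can thus be excluded by the choice of $h(u_i)$, separately for each $i$. Hence $\AIL_U=\infty$.
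\end{observation}

\begin{theorem}\label{thm:agnostic}
Fix either benchmark and a graph of degree $\Delta$, and let $D=\AIL_U(\cH)$. Even with full feedback,
\[
\Reg_T\ge\frac{\min\{D,T\}}{2K\ln(16kK)}.
\]
Even with bandit feedback, $\Reg_T=0$ if $D=0$, and
\[
\Reg_T\le D+\sqrt{2KTD\ln(eT/D)}\qquad\text{if }1\le D\le T.
\]
In particular, under either feedback, sublinear regret is possible if and only if $D<\infty$.
\end{theorem}

\begin{proof}
For the lower bound, take a $U$-shattered tree of depth $\min\{D,T\}$, and let $h_\sigma$ be a hypothesis that witnesses the branch $\sigma$. Write $\sigma_t=(u,y)$. If $u\in U_{h_\sigma}(x_t)$, then $h_\sigma(u)\ne y$, and we let $f_{\sigma,t}$ equal $h_\sigma$. Otherwise, we let $f_{\sigma,t}$ equal $h_\sigma$ away from $u$ and give $u$ a label other than $y$. In both cases the action $\sigma_t$ is wrong and $h_\sigma$ is not charged. Apply Lemma~\ref{lem:branch} with $e(a)=a$ and $\beta=1/4$, and label any remaining rounds by $h_\sigma$.

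For the upper bound, write $V^{x,a}=\{h\in V:a\notin B_h(x)\}$. For every nonempty $V\subseteq\cH$ and every $x$, some action $a=a(V,x)$ has $\AIL_U(V^{x,a})<\AIL_U(V)$. Otherwise we could join trees for all the classes $V^{x,a}$ below a root $x$, and $V$ would $U$-shatter a tree of depth $\AIL_U(V)+1$.

Define an expert for each $J\subseteq[T]$ with $|J|\le D$. It starts with $V=\cH$ and recommends $a=a(V,x_t)$ in round $t$. If $t\in J$ and $V^{x_t,a}\ne\emptyset$, it then replaces $V$ by $V^{x_t,a}$.

Given $h\in\cH$, run this procedure and update exactly when the recommendation lies outside $B_h(x_t)$. Then $h$ stays in $V$ and each update lowers the dimension, so there are at most $D$ updates. This run is therefore one of the experts. Its number of mistakes is at most $D$ plus the number of charges of $h$.

If $D=0$, we follow the only expert. Otherwise there are $N\le(eT/D)^D$ experts, whose advice does not depend on the learner's actions. Number the actions of each $A(x_t)$ by $[K]$, with repetitions if needed. For $K$ actions and $N$ experts, with advice and losses in $[0,1]$ fixed in advance, the bandit algorithm Exp4 \cite{ACFS02} has expected regret at most $\sqrt{2KT\ln N}$ to the best expert \cite[Theorem 4.2]{BC12}. This gives the stated bound.
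\end{proof}

\section{Conclusion}

We found the price of determinism in online learning with improving agents, with its leading constant, for binary, multiclass and bandit learners. On graphs of bounded degree, the dimensions of \cite{AB26} therefore characterize learnability for randomized learners too, and a related dimension characterizes agnostic learnability. Several questions remain.

\begin{enumerate}
\item Our bounds are sharp in the worst case over classes. Is there a simple parameter that gives $\Rf(\cH)$ up to a constant factor for every class, on graphs of any degree?
\item The adversary in Lemma~\ref{lem:bandit} chooses agents adaptively. For agents fixed in advance, Lemmas~\ref{lem:branch} and~\ref{lem:lift} determine the order of the bandit price only when $k\le\Delta^{O(1)}$. What is it for larger $k$?
\item Theorem~\ref{thm:agnostic} decides whether regret is sublinear, but its bounds do not match for finite $D$. What is the optimal rate for a given class?
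\end{enumerate}

\end{document}
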